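# The Exact Minimax Rate of Offline Decision-Making under Policy Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax sub-optimality of offline learning in contextual bandits with $K$ actions, pseudo-dimension $d$ per action, and policy transfer coefficient $(\rho,C)$. For all $n\ge Kd$, $\rho>0$ and $C\ge0$, it equals

$$\min\Big\{1,\ \Big(\frac{CKd}{n}\log\frac{en}{Kd}\Big)^{\frac1{2\rho}}+\sqrt{\frac{Kd}{n}}\Big\},$$

up to absolute constants multiplying $C$ and the whole expression. This closes the polynomial and logarithmic gaps in the bounds of Nguyen-Tang and Arora, and it covers the fast transfer regime that they left open. We also obtain minimax rates for nonparametric classes and for hybrid offline-online learning, and we raise the lower bound for Markov decision processes by a factor of the horizon.

## 1 Introduction

In medicine, recommendation and control, a decision rule often has to be learned from logs, because new experiments are costly or unsafe. The policy that produced the logs usually differs from the policy one would like to match. When there are many contexts, the learner must also generalize through a function class. The attainable accuracy therefore depends on the size of that class and on how well the logs cover the comparator.

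Coverage has been measured by single-policy concentrability (Rashidinejad et al., 2021), by ratios of Bellman errors (Xie et al., 2021a; Song et al., 2023), and by data diversity (Nguyen-Tang and Arora, 2023). Adapting the transfer exponent of Hanneke and Kpotufe (2019), Nguyen-Tang and Arora (2024), henceforth **NA**, introduced the more general *policy transfer coefficient* $(\rho,C)$. Their main result for contextual bandits reads

$$\Big(\frac{Cd}{n}\Big)^{\frac1{2\rho}}\lesssim\text{minimax sub-optimality}\lesssim\Big(\frac{CKd\log(dn)}{n}\Big)^{\frac1{2\rho}}+\sqrt{\frac{Kd\log(dn)}{n}}, \tag{1}$$

with the lower bound restricted to $\rho\ge1$. We know of no later improvement. The two sides differ by a power of $K$ and by logarithms, and the last term has no counterpart on the left. In addition, the derivation of the upper bound uses a covering lemma that is false (Remark 5.2). This leaves a basic question: *what is the true rate, in every parameter and every transfer regime?*

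Our contributions are the following.

- **The exact rate.** We prove the formula in the abstract (Theorem 4.1 and Corollary 5.4). The lower bound in (1) gains the factor $(K\log(en/Kd))^{1/2\rho}$ and a second term. In the upper bound, the first logarithm shrinks and the second disappears. The algorithm does not know $(\rho,C)$.
- **Fast transfer.** NA ask whether any algorithm can exploit $\rho<1$ when there are several contexts. We show that the term $\sqrt{Kd/n}$ is unavoidable, even when $C=0$ and the comparator is optimal.
- **Nonparametric classes.** For entropy $u^{-p}$ we find the minimax rate, up to a logarithm when $p=2$. It is polynomially faster than the rate stated by NA, and it supplies the lower bound they ask for.
- **Hybrid learning.** For $\rho\ge1$, $C\ge K$ and any number $m$ of online rounds, the rate is $\min\{1,(CKd/n)^{1/2\rho},K\sqrt{d/m}\}$ up to logarithms. It is attained adaptively, which answers another of their questions.
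- **MDPs.** We raise their lower bound by a factor of at least order $HK^{1/2\rho}$ for large $n$. We do not prove a matching upper bound for MDPs.

Sections 2 and 3 give the setting. Sections 4 and 5 contain the lower and upper bounds. Section 6 treats hybrid learning, Section 7 treats MDPs, and Section 8 lists what remains open. Proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Stochastic contextual bandits

Contexts are drawn from an unknown law $P$ on $\mathcal X$. The action set is $\mathcal A=[K]$ with $K\ge2$. Action $a$ in context $x$ gives a random reward in $[0,1]$ with mean $f^*(x,a)$. A policy is a map $\pi:\mathcal X\to\Delta(\mathcal A)$, and $\Pi$ is the set of all policies. Write

$$f(x,\pi)=\sum_a\pi(a|x)f(x,a),\qquad V^\pi=Pf^*(\cdot,\pi),\qquad \mathrm{SubOpt}^\pi(\hat\pi)=V^\pi-V^{\hat\pi}.$$

### 2.2 Offline data

The learner receives $n$ independent triples $S=\{(x_i,a_i,r_i)\}_{i\le n}$. The actions are drawn from an unknown behavior policy $\mu$.

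### 2.3 Function approximation

The learner knows a class $\mathcal F\subseteq[0,1]^{\mathcal X\times\mathcal A}$.

**Assumption 2.1 (Realizability).** $f^*\in\mathcal F$.

**Definition 2.2 (Complexity measures).** Let $\mathcal G$ be a class of real functions. Its pseudo-dimension $\mathrm{Pdim}(\mathcal G)$ is the largest $k$ for which there are points $z_1,\dots,z_k$ and thresholds $t_1,\dots,t_k$ such that the vectors $(\mathbf 1\{g(z_i)>t_i\})_{i\le k}$, $g\in\mathcal G$, exhaust $\{0,1\}^k$. Its uniform entropy is

$$\mathcal E(\mathcal G,u)=\sup_Q\log N(\mathcal G,u,L_2(Q)).$$

Here $Q$ ranges over finitely supported laws, and $N$ is the least size of a $u$-cover contained in $\mathcal G$.

Let $\mathcal F(\cdot,a)=\{f(\cdot,a):f\in\mathcal F\}$. We study two families of classes, over arbitrary context spaces:

- $\mathbb F_d$ consists of the classes with $\mathrm{Pdim}\,\mathcal F(\cdot,a)\le d$ for all $a$, where $d\ge1$.
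- $\mathbb G_p$ consists of the classes with $\mathcal E(\mathcal F(\cdot,a),u)\le u^{-p}$ for all $a$ and $u\in(0,1]$, where $p>0$.

**Notation.** Put $\mathcal E(u)=\mathcal E(\mathcal F,u)$ and $\|g\|_\mu^2=\mathbb E_{P\otimes\mu}[g^2]$. The symbols $c,c'$ are positive absolute constants, and $c_p,c_p'$ depend only on $p$. As is customary, we take the suprema below to be measurable, which holds for countable classes.

## 3 Data Coverage through Policy Transfer

**Definition 3.1 (NA, Definition 3.1).** A pair $(\rho,C)\in(0,\infty)\times[0,\infty)$ is a *policy transfer coefficient* of $\pi$ if

$$\big|\mathbb E_{P\otimes\pi}[f^*-f]\big|^{2\rho}\le C\,\|f^*-f\|_\mu^2\qquad\text{for all }f\in\mathcal F. \tag{2}$$

The minimax risk of a class is

$$\mathfrak R_n(\mathcal F,\rho,C)=\inf_{\hat\pi}\ \sup\ \mathbb E\big[\mathrm{SubOpt}^\pi(\hat\pi)\big].$$

The infimum is over randomized learners. The supremum is over environments, behavior policies and comparators that satisfy Assumption 2.1 and (2). For a family of classes, $\mathfrak R_n$ denotes the supremum over its members. Thus (1) concerns $\mathfrak R_n(\mathbb F_d,\rho,C)$.

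### 3.1 Relation to other coverage conditions

If $\pi(a|x)\le\kappa\mu(a|x)$ everywhere, Jensen's inequality shows that $(1,\kappa)$ is a coefficient. Condition (2) is much weaker, since errors at different contexts may cancel on its left side. Whether they cancel depends on $P$. The learner therefore has to learn about $P$ as well as $f^*$, and these two tasks produce the two terms of the rate.

## 4 Lower Bounds

**Theorem 4.1.** *Let $\rho>0$ and $C\ge0$.*

*(a) If $n\ge Kd$, then*

$$\mathfrak R_n(\mathbb F_d,\rho,C)\ge c\min\Big\{1,\ \Big(\frac{cCKd}{n}\log\frac{en}{Kd}\Big)^{\frac1{2\rho}}+\sqrt{\frac{Kd}n}\Big\}.$$

*(b) If $n\ge K$, then*

$$\mathfrak R_n(\mathbb G_p,\rho,C)\ge c_p\min\Big\{1,\ \Big(c_pC\,(K/n)^{\frac2{p+2}}\Big)^{\frac1{2\rho}}+(K/n)^{\frac1{\max\{2,p\}}}\Big\}.$$

*Both bounds hold with finite classes and a deterministic optimal comparator, even if the learner knows $\mu$, $\rho$ and $C$.*

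Each term comes from its own construction. In both, $k\ge1$ is an integer, $B=(K-1)k$, and $\gamma\in(0,1/4]$. Diameters are measured in the supremum norm.

**Proposition 4.2 (Cost of transfer).** *Let $L\ge256$ be an integer with $32n\gamma^2\le BL\log L$. There is a class $\mathcal F$ with*

$$\mathfrak R_n(\mathcal F,\rho,C)\ge\frac1{30}\min\Big\{\frac12,\Big(\frac{C\gamma^2}{2L}\Big)^{\frac1{2\rho}}\Big\}.$$

*For $a<K$, the class $\mathcal F(\cdot,a)$ has pseudo-dimension at most $k$, at most $L^k$ members, and diameter at most $\gamma$. The class $\mathcal F(\cdot,K)$ has at most two members.*

Here the data give noisy information about a codeword, and the best action at one context is a hash of that codeword. Distinct codewords are well separated under $\mu$, which lets us verify (2) for every $\rho$.

**Proposition 4.3 (Cost of the unknown context law).** *There is a class $\mathcal F$ such that, for every $\rho>0$,*

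$$\mathfrak R_n(\mathcal F,\rho,0)\ge\frac{\gamma}{12}\min\Big\{1,\sqrt{B/n}\Big\}.$$

*Each $\mathcal F(\cdot,a)$ has at most $2^k$ members and diameter at most $2\gamma$.*

Here every function in the class gives the optimal policy its correct value, through exact cancellation between contexts. Only small differences between context frequencies reveal which policy is optimal. Both proofs are in Appendix B.

## 5 Upper Bounds

A pessimistic learner maximizes the worst value over a set $\mathcal V\subseteq\mathcal F$ of plausible functions (Xie et al., 2021a; see also Liu et al., 2026). Here the maximum ranges over all policies, so empirical values do not converge uniformly. Our policy avoids this difficulty by adding the context on which it must act to the sample before it optimizes.

For a nonempty $\mathcal V$ and contexts $u_1,\dots,u_t$, let $\Gamma(u_1,\dots,u_t)\in\Delta(\mathcal A)^t$ be the maximizer of least Euclidean norm of

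$$(q_1,\dots,q_t)\mapsto\inf_{f\in\mathcal V}\frac1t\sum_{i=1}^t\langle q_i,f(u_i,\cdot)\rangle. \tag{3}$$

This function is concave and continuous on a compact convex set, so $\Gamma$ is uniquely defined. By uniqueness, permuting the $u_i$ permutes the coordinates of $\Gamma$ in the same way.

> **Algorithm 1 (Transductive pessimism).** *Input:* $S$, $\mathcal F$, a scale $\epsilon\in(0,1]$, and $\delta\in(0,1)$.
>
> 1. Put $n_1=\lceil n/2\rceil$ and $s^2=\epsilon^2+(\mathcal E(\epsilon)+\log(4/\delta))/n_1$. Let $\|\cdot\|_S$ be the empirical $L_2$ norm on the first $n_1$ context-action pairs.
> 2. Without using the rewards, choose a smallest $\epsilon$-cover $G\subseteq\mathcal F$ in $\|\cdot\|_S$. Let $\hat f$ be a least-squares fit in $G$ to the first $n_1$ observations.
> 3. Set $\mathcal V=\{f\in\mathcal F:\|f-\hat f\|_S\le3s\}$.
> 4. Call the remaining contexts $X_1,\dots,X_{T-1}$, so that $T=\lfloor n/2\rfloor+1$. Output
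> $$\hat\pi(\cdot|x)=\frac1T\sum_{t=1}^T\Gamma(X_1,\dots,X_{t-1},x)_t.$$

Solving a program that includes the current request, and following its solution for that request, is the method of Kesselheim et al. (2014) for random-order packing problems. The underlying leave-one-out argument goes back to Haussler et al. (1994). Averaging over prefixes and analyzing the average with forward and backward martingales follows Aden-Ali et al. (2023). We apply these ideas to the game (3).

Define the entropy integral

$$D_T=\inf_{\alpha\in[0,1]}\Big\{\alpha+T^{-1/2}\int_\alpha^1\sqrt{\mathcal E(u)}\,du\Big\}.$$

**Theorem 5.1.** *Under Assumption 2.1, with probability at least $1-2\delta$, the output of Algorithm 1 satisfies*

$$\mathrm{SubOpt}^\pi(\hat\pi)\le(576\,Cs^2)^{\frac1{2\rho}}+48D_T+3\sqrt{\frac{\log(3/\delta)}T}$$

*simultaneously for all $\pi\in\Pi$ and all coefficients $(\rho,C)$ of $\pi$. The same bound holds in expectation with the last term replaced by $\delta$.*

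**Remark 5.2 (The earlier argument).** Theorem 5.1 of NA involves the covering number of $\mathcal F(\cdot,\Pi)=\{f(\cdot,\pi):f\in\mathcal F,\pi\in\Pi\}$. Their Lemma F.5 bounds it by a product of covering numbers of the classes $\mathcal F(\cdot,a)$.

Take $\mathcal X$ infinite, $K=2$, and $\mathcal F=\{f\}$ with $f(\cdot,1)=0$ and $f(\cdot,2)=1$. The product equals one. Yet $\mathcal F(\cdot,\Pi)$ contains every $[0,1]$-valued function, so its $L_1$ covering number on $n$ points at scale $1/10$ is $e^{\Omega(n)}$. The lemma therefore fails, and their general bound does not tend to zero in this example. Corollary 5.4 establishes the upper bound in (1), in a sharper form, for a different algorithm.

**Remark 5.3 (Adaptivity and the number of actions).** Algorithm 1 uses none of $\mu$, $\rho$ and $C$. The number of actions enters Theorem 5.1 only through $\mathcal E$. If $\mathcal F$ has pseudo-dimension $D\ge1$ on $\mathcal X\times\mathcal A$, the next corollary holds with $D$ in place of $Kd$, whatever $K$ is.

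**Corollary 5.4 (Parametric classes).** *For $n\ge Kd$, $\rho>0$ and $C\ge0$,*

$$\mathfrak R_n(\mathbb F_d,\rho,C)\le\min\Big\{1,\ \Big(\frac{c'CKd}{n}\log\frac{en}{Kd}\Big)^{\frac1{2\rho}}+c'\sqrt{\frac{Kd}n}\Big\}.$$

Together with Theorem 4.1(a), this gives the exact rate.

**Corollary 5.5 (Nonparametric classes).** *For $n\ge K$, $\rho>0$, $C\ge0$ and $p\ne2$,*

$$\mathfrak R_n(\mathbb G_p,\rho,C)\le\min\Big\{1,\ \Big(c_p'C\,(K/n)^{\frac2{p+2}}\Big)^{\frac1{2\rho}}+c_p'(K/n)^{\frac1{\max\{2,p\}}}\Big\}.$$

*For $p=2$ the last term is multiplied by $\log(en/K)$.*

The two exponents of $K/n$ stated in Example 5.6 of NA are $\frac1{\rho(2p+2)}$ and $\frac1{2p+2}$. Ours are $\frac1{\rho(p+2)}$ and $\frac1{\max\{2,p\}}$, which are larger for every $p>0$.

NA impose the entropy condition in $L_1$, which changes our rates only by logarithms. Indeed, their condition bounds the fat-shattering dimension at scale $u$ by $c_p'u^{-p}$ (Anthony and Bartlett, 1999, Chapter 12). The uniform $L_2$ entropy of a $[0,1]$-valued class is at most $c'\,\mathrm{fat}(cu)\log(2/u)$ (Mendelson and Vershynin, 2003).

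## 6 Online Decision-Making with Offline Data

The learner may now interact with the environment for $m\ge1$ rounds before it outputs a policy. We consider classes in $\mathbb F_d$.

### 6.1 Lower bounds

**Theorem 6.1.** *Let $\rho\ge1$, $C\ge K$ and $n,m\ge1$. There is a class in $\mathbb F_d$ with the following property. For every hybrid learner, there is an instance in which an optimal policy $\pi^*$ has coefficient $(\rho,C)$ and*

$$\mathbb E\big[\mathrm{SubOpt}^{\pi^*}(\hat\pi)\big]\ge\frac1{32}\min\Big\{\frac14,\ \Big(\frac{CKd}{256n}\Big)^{\frac1{2\rho}},\ \frac K{16}\sqrt{\frac dm}\Big\}.$$

The corresponding bound of NA is $\min\{(Cd/n)^{1/2\rho},\sqrt{d/m}\}$.

### 6.2 Upper bounds

> **Algorithm 2.**
>
> 1. Play uniformly random actions in the $m$ online rounds.
> 2. Apply steps 1–3 of Algorithm 1 to each dataset separately, with $\epsilon=\min\{1,\sqrt{Kd/\ell}\}$ for a dataset of size $\ell$.
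> 3. Let $\mathcal V$ be the intersection of the two resulting sets, or $\mathcal F$ if the intersection is empty.
> 4. Apply step 4 of Algorithm 1 to all unused contexts, with $T$ equal to their number plus one.

Put $\Delta_\ell=\big(Kd\log(e+\ell/(Kd))+\log(1/\delta)\big)/\ell$.

**Theorem 6.2.** *Under Assumption 2.1, with probability at least $1-3\delta$, for all $\pi$ and all its coefficients $(\rho,C)$,*

$$\mathrm{SubOpt}^\pi(\hat\pi)\le\min\Big\{(c'C\Delta_n)^{\frac1{2\rho}},\sqrt{c'K\Delta_m}\Big\}+c'\sqrt{\frac{Kd+\log(1/\delta)}{n+m}}.$$

*If $\rho\ge1$ and $C\ge1$, the last term can be dropped at the cost of an absolute constant factor.*

With $\delta=1/(n+m)$, this matches Theorem 6.1 up to logarithms for every $m$.

### 6.3 Related work on hybrid learning

NA choose between an offline and an online policy with EXP4. Their bound assumes convexity and contains an additive $m^{-1/2}$, and they ask whether adaptation is possible for small $m$. Theorem 6.2 removes both the assumption and the additive term.

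Earlier hybrid guarantees are due to Xie et al. (2021b) and Song et al. (2023). Huang et al. (2025) combine both data sources in confidence-based algorithms under a concentrability-type condition. Intersecting confidence sets is in the same spirit. Step 4 is what allows it to work under (2).

## 7 Offline Decision-Making in MDPs

**Setup.** Consider an episodic MDP with horizon $H$, a fixed initial state and rewards in $[0,1]$. The data are $n$ independent trajectories of $\mu$. The learner knows classes $\mathcal F_h\subseteq[0,H-h+1]^{\mathcal X\times\mathcal A}$, and $\mathcal F_{H+1}=\{0\}$. Let

$$(\mathcal T_h^\pi f)(x,a)=r_h(x,a)+\mathbb E\big[f(x_{h+1},\pi_{h+1})\mid x_h=x,a_h=a\big].$$

Following NA, we require for all $h$, $a$ and $\pi$ that

$$Q_h^\pi\in\mathcal F_h,\qquad \mathcal T_h^\pi\mathcal F_{h+1}\subseteq\mathcal F_h,\qquad \mathrm{Pdim}\,\mathcal F_h(\cdot,a)\le d.$$

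We say that $\pi$ has coefficient $(\rho,C)$ if, for all $h$ and $f,f'\in\mathcal F_h$,

$$\big|\mathbb E_\pi[(f-f')(x_h,a_h)]\big|^{2\rho}\le C\,\mathbb E_\mu\big[(f-f')^2(x_h,a_h)\big]. \tag{4}$$

**Theorem 7.1.** *Let $H\ge4$, $d\ge2$, $\rho\ge1$, $C\ge4$ and $n\ge H^3Kd$. For every learner there is an instance as above in which an optimal policy $\pi^*$ satisfies (4) and*

$$\mathbb E\big[\mathrm{SubOpt}^{\pi^*}(\hat\pi)\big]\ge c\min\Big\{1,\ H\Big(\frac{cCH^2Kd}{n}\log\frac{en}{HKd}\Big)^{\frac1{2\rho}}\Big\}.$$

NA give the lower bound $(CH^2d/n)^{1/2\rho}$ and state the upper bound $\widetilde O(H(CH^2Kd/n)^{1/2\rho})$. They suggest that variance-aware algorithms might reduce the gap in $H$. Theorem 7.1 shows that no algorithm can improve their stated upper bound by more than logarithms in this regime. The proof of that upper bound uses the lemma in Remark 5.2, so we do not regard the MDP rate as settled.

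A recent preprint (arXiv:2612.22753) proves horizon lower bounds under realizability, completeness and concentrability. Theorem 7.1 concerns condition (4) and tracks $K,d,\rho,C$ together with $H$.

## 8 Discussion

Offline learning under policy transfer has two separate costs. One comes from estimating rewards and is governed by $(\rho,C)$. The other comes from the unknown context law and persists under perfect transfer. We have determined both for parametric contextual bandits.

Several questions remain open. A logarithm separates the nonparametric bounds at $p=2$. The hybrid bounds differ by logarithms, and the lower bound assumes $C\ge K$. We make no claim that (3) can be solved efficiently for general classes. Finally, in an MDP the states met at deployment are not exchangeable with the logged states, so an upper bound matching Theorem 7.1 needs a further idea.

## Appendix A. Two Concentration Results

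### A.1 Planning by exchangeability

**Lemma A.1.** *Fix $\mathcal V\subseteq\mathcal F$ containing $f^*$, and let $v=\sup_\pi\inf_{f\in\mathcal V}Pf(\cdot,\pi)$. Let $\hat\pi$ be produced by step 4 of Algorithm 1 from $T-1$ independent contexts. Then $\mathbb EV^{\hat\pi}\ge v-48D_T$. Moreover, with probability at least $1-\delta$,*

$$V^{\hat\pi}\ge v-48D_T-3\sqrt{\log(3/\delta)/T}.$$

*Proof.* Draw one more independent context $X_T$, and define

$$Y_t=\langle\Gamma(X_{1:t})_t,f^*(X_t,\cdot)\rangle,\qquad A_t=\mathbb E[Y_t\mid X_{1:t-1}],\qquad \bar Y_t=\frac1t\sum_{i\le t}\langle\Gamma(X_{1:t})_i,f^*(X_i,\cdot)\rangle.$$

By the definition of $\hat\pi$,

$$V^{\hat\pi}=\frac1T\sum_tA_t=\frac1T\sum_t(A_t-Y_t)+\frac1T\sum_t(Y_t-\bar Y_t)+\frac1T\sum_t\bar Y_t. \tag{5}$$

*The first two sums.* The variables $A_t-Y_t$ are martingale differences. Let $\mathcal S_t$ be the $\sigma$-field of events in $X_{1:T}$ that are invariant under permutations of the first $t$ coordinates. Then $\mathcal S_T\subseteq\dots\subseteq\mathcal S_1=\mathcal S_0$.

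Conditioning on $\mathcal S_t$ averages over those permutations. The symmetry of $\Gamma$ therefore shows that $Y_t$ is $\mathcal S_{t-1}$-measurable and that $\mathbb E[Y_t\mid\mathcal S_t]=\bar Y_t$. Hence the variables $Y_t-\bar Y_t$ are martingale differences when read from $t=T$ down to $t=1$.

In both sequences, each difference lies conditionally in an interval of length one. Each of the first two averages in (5) has mean zero. By the Azuma–Hoeffding inequality, each is at least $-\sqrt{\log(3/\delta)/(2T)}$ with probability at least $1-\delta/3$.

*The third sum.* Fix $\eta>0$ and a policy $\pi$ with $\inf_{f\in\mathcal V}Pf(\cdot,\pi)\ge v-\eta$. Let $\hat P_t$ be the empirical law of $X_{1:t}$, and put

$$Z_t=\sup_{f\in\mathcal F}(P-\hat P_t)f(\cdot,\pi),\qquad Z=\frac1T\sum_tZ_t.$$

The vector $(\pi(\cdot|X_i))_{i\le t}$ is feasible in (3), and $f^*\in\mathcal V$. Thus

$$\bar Y_t\ge\inf_{f\in\mathcal V}\hat P_tf(\cdot,\pi)\ge v-\eta-Z_t.$$

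Only one fixed policy occurs in $Z_t$. Jensen's inequality gives

$$\|f(\cdot,\pi)-g(\cdot,\pi)\|_{L_2(Q)}\le\|f-g\|_{L_2(Q\otimes\pi)},$$

so the class $\{f(\cdot,\pi):f\in\mathcal F\}$ has uniform entropy at most $\mathcal E$. Fact F.1(b) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ now give $\mathbb EZ\le48D_T$.

Changing $X_i$ changes $Z$ by at most $b_i=T^{-1}\sum_{t=i}^T1/t$, and

$$\sum_ib_i^2=\frac1{T^2}\sum_{t,t'\le T}\frac1{\max\{t,t'\}}\le\frac2T.$$

By McDiarmid's inequality, $Z\le\mathbb EZ+\sqrt{\log(3/\delta)/T}$ with probability at least $1-\delta/3$. Substitute these bounds in (5), use $\sqrt2+1\le3$, and let $\eta\downarrow0$. ∎

### A.2 The set of plausible functions

The next lemma uses standard arguments: estimation on an empirical cover (see Rakhlin et al., 2017) and the norm comparison of Györfi et al. (2002, Chapter 11).

**Lemma A.2.** *With probability at least $1-\delta$, the set $\mathcal V$ in Algorithm 1 contains $f^*$, and $\|f-f^*\|_\mu\le24s$ for all $f\in\mathcal V$.*

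*Proof.* Condition on the pairs $z_i=(x_i,a_i)$, $i\le n_1$. Let $\xi_i=r_i-f^*(z_i)$, and choose $g_0\in G$ with $\|g_0-f^*\|_S\le\epsilon\le s$. Hoeffding's inequality and a union bound give

$$\frac1{n_1}\sum_i\xi_i(g-g_0)(z_i)\le s\|g-g_0\|_S\qquad\text{for all }g\in G,$$

except with probability $|G|e^{-2n_1s^2}\le\delta/4$. On this event, the least-squares property shows that $u=\|\hat f-f^*\|_S$ satisfies $u^2\le s^2+2s(u+s)$. Hence $u\le3s$. It follows that $f^*\in\mathcal V$ and that $\|f-f^*\|_S\le6s$ on $\mathcal V$.

Let $E$ be the event that some $g\in\mathcal F-f^*$ has $\|g\|_\mu>2\|g\|_S+12s$. It suffices to prove $\Pr(E)\le\delta/2$.

Draw an independent copy $S'=(z_i')$ of the pairs. A function $g$ witnessing $E$ has $n_1\|g\|_\mu^2\ge144$ and $\mathrm{Var}(g^2)\le\|g\|_\mu^2$. By Chebyshev's inequality, $\|g\|_{S'}\ge\|g\|_\mu/2$ with conditional probability at least $1/2$. Therefore

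$$\Pr(E)\le2\Pr\big(\exists g\in\mathcal F-f^*:\ \|g\|_{S'}-\|g\|_S>6s\big).$$

Condition on the unordered pairs $\{z_i,z_i'\}$, so that only independent fair swaps remain random. Take a smallest $\epsilon$-cover of $\mathcal F-f^*$ under the pooled empirical law. Moving to the cover changes $\|g\|_{S'}-\|g\|_S$ by at most $2\epsilon\le2s$.

For a member $g$ of the cover, put $e_i=g(z_i')^2-g(z_i)^2$ and $w^2=\|g\|_S^2+\|g\|_{S'}^2$. Swaps leave $w$ unchanged and flip the signs of the $e_i$. Also $\sum_ie_i^2\le n_1w^2$. If $\|g\|_{S'}-\|g\|_S>4s$, then $\sum_ie_i>4n_1sw$, which has probability at most $e^{-8n_1s^2}$ by Hoeffding's inequality. Thus $\Pr(E)\le2e^{\mathcal E(\epsilon)-8n_1s^2}\le\delta/2$. ∎

## Appendix B. Proofs for Section 4

All rewards in this appendix are Bernoulli. Assign to each block $i\in[B]$ an action $a(i)\in[K-1]$, using each such action exactly $k$ times.

### B.1 Proof of Proposition 4.2

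**Construction.** Let $\mathcal J\subseteq[L]^B$ be the code from Lemma F.3. Let $b:\mathcal J\to\{\pm1\}$ be a map to be chosen below, and put

$$\varepsilon=\min\{1/2,(C\gamma^2/(2L))^{1/2\rho}\}.$$

There is a context $z$ of mass $1/2$, and there are contexts $(i,l)\in[B]\times[L]$ of mass $1/(2BL)$ each. For $j\in\mathcal J$, set

$$f_j((i,l),a(i))=\tfrac12+\gamma\mathbf 1\{l=j_i\},\qquad f_j(z,1)=\tfrac12,\qquad f_j(z,K)=\tfrac12+b(j)\varepsilon.$$

All other values are zero, and $\mathcal F=\{f_j:j\in\mathcal J\}$. The behavior policy plays $a(i)$ at $(i,l)$ and plays $1$ at $z$. Sparse alternatives of this kind also produce the logarithm in the lower bounds of Massart and Nédélec (2006).

**Verification.** For $a<K$, the functions in $\mathcal F(\cdot,a)$ vary only on $k$ blocks. No function takes the higher value at two points of one block, so a shattered set has at most one point per block. The claims about cardinality and diameter are immediate.

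When $f^*=f_j$, take a deterministic optimal policy $\pi^*$. It plays $a(i)$ throughout block $i$, and all members of $\mathcal F$ have the same average there. Hence $|\mathbb E_{P\otimes\pi^*}[f_j-f_{j'}]|\le\varepsilon$. Distinct codewords differ in at least $B/2$ blocks, so for $j'\ne j$,

$$\|f_j-f_{j'}\|_\mu^2\ge\frac B2\cdot\frac{2\gamma^2}{2BL}=\frac{\gamma^2}{2L}.$$

The choice of $\varepsilon$ gives (2).

**Reduction to testing.** Let $j$ be uniform on $\mathcal J$. The joint law of $(j,S)$ does not depend on $b$. Compare the law of $S$ with the law in which all observed rewards have mean $1/2$. The two differ only on contexts of total mass $1/(2L)$, and $\mathrm{KL}(\mathrm{Ber}(\frac12+\gamma)\|\mathrm{Ber}(\frac12))\le4\gamma^2$. Thus

$$I(j;S)\le\frac{2n\gamma^2}L\le\frac{B\log L}{16}.$$

Choose $b$ by Lemma F.3. Given any learner, draw an action from $\hat\pi(\cdot|z)$ and guess $b(j)=1$ exactly when this action is $K$. The guess is wrong with probability at least $1/15$. Every wrong guess corresponds to an action that loses at least $\varepsilon$ at $z$. Since $P(z)=1/2$, the expected sub-optimality is at least $\varepsilon/30$. ∎

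### B.2 Proof of Proposition 4.3

**Construction.** Put $\tau=\frac12\min\{1,\sqrt{B/n}\}$. Block $i$ has three contexts $u_i,v_i,w_i$. For $\sigma\in\{\pm1\}^B$, let $\chi_i=\mathbf 1\{\sigma_i=1\}$ and define $P_\sigma$ and $f_\sigma$ as follows.

| Context | Mass under $P_\sigma$ | $f_\sigma(\cdot,a(i))$ | $f_\sigma(\cdot,K)$ |
|---|---|---|---|
| $u_i$ | $(1-\tau\chi_i)/(3B)$ | $\frac12+\gamma\sigma_i$ | $0$ |
| $v_i$ | $(1+\tau\chi_i)/(3B)$ | $\frac12-\gamma\sigma_i$ | $0$ |
| $w_i$ | $1/(3B)$ | $\frac12+2\gamma\tau\sigma_i$ | $\frac12$ |

All other values are zero, and $\mathcal F=\{f_\sigma\}$. Instance $\sigma$ has context law $P_\sigma$ and mean reward $f_\sigma$. The behavior policy always plays $K$.

**Verification.** Each $f_\sigma(\cdot,a)$ depends on at most $k$ signs, and the diameter of $\mathcal F(\cdot,a)$ is at most $2\gamma$. The optimal policy plays $a(i)$ at $u_i$ and $v_i$. At $w_i$ it plays $a(i)$ if $\sigma_i=1$, and $K$ otherwise. For every $\sigma'$,

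$$\mathbb E_{P_\sigma\otimes\pi^*}[f_\sigma-f_{\sigma'}]=\sum_i\frac{\gamma(\sigma_i-\sigma_i')}{3B}\big[(1-\tau\chi_i)-(1+\tau\chi_i)+2\tau\chi_i\big]=0.$$

So (2) holds with $C=0$.

**Reduction to testing.** Let $q_i=\hat\pi(a(i)|w_i)$. Counting only the loss at the contexts $w_i$,

$$\mathrm{SubOpt}^{\pi^*}(\hat\pi)\ge\frac{2\gamma\tau}{3B}\sum_i\big[\chi_i(1-q_i)+(1-\chi_i)q_i\big].$$

Given the contexts, the observed rewards carry no information about $\sigma$. Suppose $\sigma^+$ and $\sigma^-$ differ only in coordinate $i$, where they equal $+1$ and $-1$. The KL divergence between their data laws is at most

$$n\,\chi^2(P_{\sigma^+}\|P_{\sigma^-})=\frac{2n\tau^2}{3B}\le\frac16.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Under a uniform $\sigma$, each bracket therefore has expectation at least $1/4$. The expected sub-optimality is at least $\gamma\tau/6$. ∎

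### B.3 Proof of Theorem 4.1

The risk is nondecreasing in $C$, and a maximum of two numbers is at least half their sum. It therefore suffices to obtain the terms separately.

**(a)** Take $k=d$ and $\gamma=1/4$, so that $B\ge Kd/2$ and both constructions lie in $\mathbb F_d$. Proposition 4.3 gives the term $c\sqrt{Kd/n}$.

For the other term, put $y=n/(Kd)$ and take $L=L(y)$ from Lemma F.4. Then $32n\gamma^2/B\le4y\le L\log L$, so Proposition 4.2 applies. The bound $1/L\ge\log(ey)/(257y)$ gives the claim.

**(b)** A class with at most $M$ members and diameter at most $\beta\le1$ meets the entropy condition whenever $\log M\le\beta^{-p}$. In particular, every class with two members does.

In Proposition 4.2, take

$$L=256,\qquad k=\lceil(n/K)^{p/(p+2)}\rceil,\qquad \gamma=\tfrac14(6k)^{-1/p}.$$

Then $k\log L\le6k\le\gamma^{-p}$, so the class lies in $\mathbb G_p$. Also $32n\gamma^2\le2nk^{-2/p}\le2Kk\le4B$, so the proposition applies. Since $\gamma^2\ge c_p(K/n)^{2/(p+2)}$, we obtain the first term.

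In Proposition 4.3, take $\gamma=\frac14k^{-1/p}$, so that $k\log2\le(2\gamma)^{-p}$. The choice $k=1$ gives $c\sqrt{K/n}$. The choice $k=\lceil n/K\rceil$ gives $c_p(K/n)^{1/p}$. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 5.1.** Condition on the first $n_1$ observations, and suppose that the event of Lemma A.2 holds. For every $\pi$ and each of its coefficients, (2) gives

$$v\ge\inf_{f\in\mathcal V}Pf(\cdot,\pi)\ge V^\pi-(576\,Cs^2)^{1/2\rho}.$$

The remaining contexts are independent of $\mathcal V$, so Lemma A.1 applies. Its conclusion does not involve $\pi$, which makes the bound simultaneous. For the bound in expectation, use the first assertion of Lemma A.1. The failure event of Lemma A.2 contributes at most $\delta$. ∎

**Proof of Corollary 5.4.** Lemma F.2 gives $\mathcal E(u)\le c'Kd\log(e/u)$. Taking $\alpha=0$ yields $D_T\le c'\sqrt{Kd/n}$. Choose $\epsilon=\sqrt{Kd/n}$ and $\delta=Kd/(en)$. Then

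$$s^2\le c'\frac{Kd}n\log\frac{en}{Kd},\qquad \delta\le\sqrt{Kd/n}.$$

Apply Theorem 5.1 in expectation, and note that sub-optimality never exceeds one. For Remark 5.3, apply Fact F.1(a) directly to $\mathcal F$. ∎

**Proof of Corollary 5.5.** Lemma F.2 gives $\mathcal E(u)\le K(2/u)^p$. With $\epsilon=(K/n)^{1/(p+2)}$ and $\delta=K/(en)$, we have $s^2\le c_p'\epsilon^2$.

In $D_T$, take $\alpha=0$ if $p<2$ and $\alpha=(K/n)^{1/p}$ otherwise. Up to a factor $c_p'$, this bounds $D_T$ by $\sqrt{K/n}$ for $p<2$, by $\sqrt{K/n}\log(en/K)$ for $p=2$, and by $(K/n)^{1/p}$ for $p>2$. Apply Theorem 5.1 in expectation. ∎

## Appendix D. Proofs for Section 6

### D.1 Proof of Theorem 6.1

**Construction.** Let $\varepsilon$ be the minimum in the statement. Contexts $(i,l)$ are uniform on $[d]\times[K]$, and rewards are Bernoulli. An instance is given by labels $j_{i,a}\in\{0,\dots,K\}$ for $i\in[d]$ and $a<K$. Set

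$$f_j((i,l),a)=\tfrac12+\varepsilon\mathbf 1\{j_{i,a}=l\}\quad(a<K),\qquad f_j(\cdot,K)=\tfrac12+\tfrac\varepsilon2.$$

Put $q=K\varepsilon^{2\rho-2}/C\le1$. The behavior policy gives probability $q/(K-1)$ to each $a<K$ and the rest to $K$.

**Verification.** The class $\{f_j\}$ lies in $\mathbb F_d$, by the argument in B.1. A difference $g$ of two members vanishes on action $K$ and has $|g|\le\varepsilon$. For every $\pi$,

$$|\mathbb E_{P\otimes\pi}g|^{2\rho}\le\varepsilon^{2\rho-2}\,\mathbb E_{P\otimes\pi}g^2\le\varepsilon^{2\rho-2}\frac Kq\|g\|_\mu^2=C\|g\|_\mu^2.$$

**Reduction to testing.** Draw the labels independently. Each equals $0$ with probability $1/2$ and each other value with probability $1/(2K)$.

For $x=(i,l)$ and $a<K$, let $E_{x,a}$ be the event that $j_{i,a'}\ne l$ for all $a'\ne a$. Its probability is at least $1/2$. The loss of $\hat\pi$ at $x$ is at least

$$\frac\varepsilon2\sum_{a<K}\mathbf 1_{E_{x,a}}\Big[\mathbf 1\{j_{i,a}=l\}\big(1-\hat\pi(a|x)\big)+\mathbf 1\{j_{i,a}=0\}\,\hat\pi(a|x)\Big].$$

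To check this, count the labels in block $i$ that equal $l$. If there are none, every action other than $K$ loses $\varepsilon/2$. If there is exactly one, only its summand remains, and every other action loses at least $\varepsilon/2$. If there are several, the sum is zero.

Given all other labels, let $\tau_{x,a}$ be the total variation distance between the laws of the full transcript under $j_{i,a}=0$ and $j_{i,a}=l$. The bracket has conditional expectation at least $(1-\tau_{x,a})/(2K)$. Let $\bar\tau$ be the average of $\mathbb E\tau_{x,a}$ over the $Kd(K-1)$ pairs $(x,a)$. Then

$$\mathbb E\big[\mathrm{SubOpt}^{\pi^*}(\hat\pi)\big]\ge\frac{\varepsilon(K-1)}{4K}\Big(\frac12-\bar\tau\Big). \tag{6}$$

Let $N_{x,a}$ count the offline and online observations of $(x,a)$. For $\varepsilon\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\varepsilon))\le4\varepsilon^2$. The chain rule for KL divergence and Pinsker's inequality give

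$$\mathbb E\tau_{x,a}^2\le2\varepsilon^2\,\mathbb E[N_{x,a}\mid j_{i,a}=0]\le4\varepsilon^2\,\mathbb EN_{x,a}.$$

Since $\sum_x\sum_{a<K}\mathbb EN_{x,a}\le nq+m$,

$$\bar\tau^2\le\frac{8\varepsilon^2(nq+m)}{K^2d}\le8\Big(\frac1{256}+\frac1{256}\Big)=\frac1{16}.$$

Thus the right side of (6) is at least $\varepsilon/32$. ∎

### D.2 Proof of Theorem 6.2

By Lemmas A.2 and F.2, with probability at least $1-2\delta$, both sets in step 2 contain $f^*$. On the same event, every $f\in\mathcal V$ has squared distance from $f^*$ at most $c'\Delta_n$ under $\mu$, and at most $c'\Delta_m$ under the uniform policy.

Every policy has coefficient $(1,K)$ relative to the uniform policy. Hence

$$v\ge V^\pi-\min\big\{(c'C\Delta_n)^{1/2\rho},\sqrt{c'K\Delta_m}\big\}.$$

The unused contexts are independent of $\mathcal V$, and $T\ge(n+m)/2$. Lemma A.1 gives the first assertion.

The last term of the bound is at most $c'\min\{\sqrt{\Delta_n},\sqrt{\Delta_m}\}$. For $\rho,C\ge1$ we have $\min\{1,\sqrt{\Delta_n}\}\le(C\Delta_n)^{1/2\rho}$. Since sub-optimality is at most one, the second assertion follows. ∎

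## Appendix E. Proof of Theorem 7.1

**Parameters.** Put $k=d-1$ and $B=(K-1)k\ge Kd/4$, and assign actions $a(i)$ as in Appendix B. Let $y=n/(HKd)\ge H^2$. Take $L=L(y)$ from Lemma F.4, so that $L\ge H$, and take $\mathcal J$ from Lemma F.3. Set

$$\varepsilon=\min\Big\{\frac1{8H},\ \frac14\Big(\frac{CH}{175L}\Big)^{\frac1{2\rho}}\Big\}.$$

Call step $h$ *active* if $2\le h\le H/2$. There are at least $H/5$ active steps. Let $(\gamma_h,\varepsilon_h)$ equal $(1/4,\varepsilon)$ at active steps and $(0,0)$ at the others. Maps $b_h:\mathcal J\to\{\pm1\}$ are chosen below.

**Construction.** An instance is given by codewords $j^1,\dots,j^H\in\mathcal J$. The states are the initial state $z$, *probes* $(i,l)\in[B]\times[L]$, and absorbing states $x^+,x^-$. Step $h$ proceeds as follows.

- At $z$, action $a$ has reward $\frac12+\varepsilon_hb_h(j^h)\mathbf 1\{a=K\}$. Whatever the action, the next state is $z$ with probability $1-1/H$, and a uniform probe otherwise.
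- At $(i,l)$ the reward is zero. The next state is $x^+$ with probability $\frac12+\gamma_h\mathbf 1\{a=a(i),\,l=j^h_i\}$, and $x^-$ otherwise.
- The reward is $1$ at $x^+$ and $0$ at $x^-$.

The policy $\mu$ plays $a(i)$ at probes and $1$ elsewhere. An optimal policy $\pi^*$ does the same, except that it plays $K$ at $z$ when $b_h(j^h)=1$.

Under every policy, $p_h=\Pr(x_h=z)=(1-1/H)^{h-1}\ge1/e$. For $h\ge2$, the state is a uniform probe with probability $q_h=p_{h-1}/H\in[1/(eH),1/H]$.

**Function classes.** Define $f=f_{h,j,\theta}$ by

$$f(x^+,a)=H-h+1,\qquad f(x^-,a)=0,\qquad f(z,a)=\theta+\varepsilon_hb_h(j)\mathbf 1\{a=K\},$$

$$f((i,l),a)=(H-h)\big(\tfrac12+\gamma_h\mathbf 1\{a=a(i),\,l=j_i\}\big).$$

Let $\bar f(\pi)$ be the average of $f(\cdot,\pi)$ over the probes. Working backward from $\mathcal F_{H+1}=\{0\}$, put

$$\Theta_h=\Big\{\tfrac12+\big(1-\tfrac1H\big)f(z,\pi)+\tfrac1H\bar f(\pi):f\in\mathcal F_{h+1},\ \pi\in\Pi\Big\},\qquad \mathcal F_h=\{f_{h,j,\theta}:j\in\mathcal J,\ \theta\in\Theta_h\}.$$

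These classes do not depend on the instance.

**Verification.** By induction, $\mathcal F_h$ takes values in $[0,H-h+1]$. For $f\in\mathcal F_{h+1}$, the backup $\mathcal T_h^\pi f$ equals $f_{h,j^h,\theta}$ for some $\theta\in\Theta_h$. This proves completeness, and realizability follows by backward induction. A set shattered by $\mathcal F_h(\cdot,a)$ contains at most $z$ and one probe from each of $k$ blocks. So the pseudo-dimension is at most $d$.

The values $\bar f(\pi)$, for $f\in\mathcal F_{h+1}$, lie in an interval of length at most $H/(4L)$. Hence $\mathrm{diam}\,\Theta_H=0$ and

$$\mathrm{diam}\,\Theta_h\le\mathrm{diam}\,\Theta_{h+1}+2\varepsilon+\frac1{4L}.$$

It follows that $\mathrm{diam}\,\Theta_h\le1/2$ for all $h$.

Take $f=f_{h,j,\theta}$ and $f'=f_{h,j',\theta'}$. Let $\iota=1$ if $h$ is active and $j\ne j'$, and let $\iota=0$ otherwise. Under $\pi^*$, the two functions have the same average over probes. Therefore

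$$|\mathbb E_{\pi^*}[f-f']|\le p_h|\theta-\theta'|+2\varepsilon\iota.$$

The separation of the code and the bound $H-h\ge H/2$ at active steps give

$$\mathbb E_\mu[(f-f')^2]\ge p_h|\theta-\theta'|^2+\iota\,\frac{q_h(H-h)^2}{16L}\ge p_h|\theta-\theta'|^2+\frac{\iota H}{175L}.$$

Using $2|\theta-\theta'|\le1$, $\rho\ge1$ and $C\ge4$, we obtain

$$|\mathbb E_{\pi^*}[f-f']|^{2\rho}\le(2p_h|\theta-\theta'|)^{2\rho}+\iota(4\varepsilon)^{2\rho}\le4p_h|\theta-\theta'|^2+\frac{\iota CH}{175L}\le C\,\mathbb E_\mu[(f-f')^2].$$

This is (4).

**Reduction to testing.** Draw the codewords independently and uniformly. Their joint law with $S$ does not depend on the maps $b_h$.

Fix an active step $h$ and condition on the other codewords. Compare with the MDP in which every probe transition at step $h$ is fair. A trajectory of $\mu$ meets an altered transition with probability $q_h/L$, and that transition has KL divergence at most $1/4$. By independence of the codewords,

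$$I(j^h;S)\le I\big(j^h;S\mid(j^{h'})_{h'\ne h}\big)\le\frac n{4HL}\le\frac{B\log L}{16}.$$

The last step uses $4n/(HB)\le16y\le L\log L$.

Choose $b_h$ by Lemma F.3 at active steps, and arbitrarily at the others. As in B.1, the learner's action at $(z,h)$ has expected $Q^*$-gap at least $\varepsilon/15$ for each active $h$. The sub-optimality is the expected sum of the nonnegative $Q^*$-gaps along the learner's trajectory. Thus

$$\mathbb E\big[\mathrm{SubOpt}^{\pi^*}(\hat\pi)\big]\ge\sum_{h\text{ active}}\frac{p_h\varepsilon}{15}\ge\frac{H\varepsilon}{75e}.$$

Finally, Lemma F.4 gives $\frac HL\ge\frac{H^2Kd}{257n}\log\frac{en}{HKd}$. ∎

## Appendix F. Support Lemmas

**Fact F.1.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions.*

*(a) (Haussler, 1995.) If $\mathrm{Pdim}(\mathcal G)\le d$, then $N(\mathcal G,u,L_1(Q))\le e(d+1)(2e/u)^d$ for all $Q$ and $u\in(0,1]$. Since $\|g-g'\|_2^2\le\|g-g'\|_1$, it follows that $\mathcal E(\mathcal G,u)\le c'd\log(e/u)$ for $d\ge1$.*

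*(b) (Symmetrization and Dudley's bound; see Srebro et al., 2010.) For $t$ independent draws from $P$ and any $\alpha\in[0,1]$,*

$$\mathbb E\sup_{g\in\mathcal G}(P-\hat P_t)g\le8\alpha+\frac{24}{\sqrt t}\int_\alpha^1\sqrt{\mathcal E(\mathcal G,u)}\,du.$$

**Lemma F.2.** *We have $\mathcal E(u)\le\sum_a\mathcal E(\mathcal F(\cdot,a),u/2)$. In particular, for $u\in(0,1]$, $\mathcal E(u)\le c'Kd\log(e/u)$ on $\mathbb F_d$ and $\mathcal E(u)\le K(2/u)^p$ on $\mathbb G_p$.*

*Proof.* Given $Q$ on $\mathcal X\times\mathcal A$, let $Q_a$ be the conditional law of the context given action $a$. Then

$$\|g\|_{L_2(Q)}^2=\sum_aQ(a)\|g(\cdot,a)\|_{L_2(Q_a)}^2.$$

So the product of $u/2$-covers of the classes $\mathcal F(\cdot,a)$ covers $\mathcal F$ at scale $u/2$. Choosing a member of $\mathcal F$ in each ball that meets $\mathcal F$ gives a $u$-cover contained in $\mathcal F$. ∎

The averaging step in the next proof is a one-bit form of the leftover hash lemma (Impagliazzo et al., 1989).

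**Lemma F.3.** *Let $B\ge1$ and $L\ge256$. There is a code $\mathcal J\subseteq[L]^B$ whose distinct words differ in at least $B/2$ places, with the following property. If $j$ is uniform on $\mathcal J$ and $I(j;S)\le\frac1{16}B\log L$, then there is a map $b:\mathcal J\to\{\pm1\}$ such that every randomized guess of $b(j)$ from $S$ errs with probability at least $1/15$.*

*Proof.* Take a maximal code with the required separation. At most $2^BL^{B/2}$ words lie at distance less than $B/2$ from a given word. Hence $|\mathcal J|\ge(\sqrt L/2)^B\ge L^{B/4}\ge4$.

Let $w$ be the posterior law of $j$ given $S$. Fano's inequality gives

$$\mathbb E\max_jw_j\le\frac{I(j;S)+\log2}{\log|\mathcal J|}\le\frac34.$$

For a fixed $b$, the least error probability is $\frac12\big(1-\mathbb E|\sum_jw_jb(j)|\big)$. If the signs $b(j)$ are independent and uniform, then

$$\mathbb E_b\,\mathbb E\Big|\sum_jw_jb(j)\Big|\le\Big(\mathbb E\sum_jw_j^2\Big)^{1/2}\le\sqrt{3/4}.$$

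Some $b$ attains this bound, and $\frac12(1-\sqrt{3/4})>1/15$. ∎

**Lemma F.4.** *For $y\ge1$, the integer $L=L(y)=\lceil256y/\log(ey)\rceil$ satisfies*

$$L\ge\max\{256,128\sqrt y\},\qquad L\log L\ge128y,\qquad \frac1L\ge\frac{\log(ey)}{257y}.$$

*Proof.* The first and third claims follow from $\log(ey)\le\min\{y,2\sqrt y\}$. The first gives $\log L\ge\frac12\log(ey)$, which implies the second. ∎
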